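\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{bm}
\usepackage{tikz}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ws}{\bm{w}^*}
\newcommand{\wh}{\hat{\bm{w}}}

\title{A Plane-Geometry Proof of the Secure Approximation Guarantee\\
for Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained on encrypted data is often only an approximation of the intended model.
The \emph{secure approximation guarantee (SAG)} of Takada, Hanada, Yamada, Sakuma and Takeuchi
controls the error for $L_2$-regularized empirical risk minimization (ERM).
Its main theorem turns any approximate solution, together with a lower and an upper surrogate of the loss,
into a ball containing the true solution.
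The earlier proofs known to us rest on a first-order optimality condition or on convex duality.
In this paper, we give a self-contained proof that needs neither.
After one zero feature is added to the data, the ball has an explicit diameter,
and a single comparison of two function values places the true solution on a chord.
The center and the radius are unchanged, and no assumption is added.
\end{abstract}

\section{Introduction} \label{sec:introduction}

Confidential data are often split among institutions that cannot pool them.
Homomorphic encryption lets such institutions train a model together,
but it handles logarithms and exponentials poorly.
In tasks such as logistic regression, the loss is therefore replaced by an approximation,
and the users need to know how much this has changed the model.

Takada {\it et al.}~\cite{takada} answered this question with the
\emph{secure approximation guarantee (SAG)} method.
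Their main theorem gives a ball that contains the true solution of an
empirical risk minimization (ERM) problem and can be computed without evaluating the true loss.
Their cryptographic protocols, which we do not revisit, compute this ball on encrypted data.

Our aim is a simpler proof of that theorem.
We use two observations.
First, the gap between the two surrogate losses can be stored as a length along a dummy feature.
The center and the radius then become the midpoint and the half-length of a segment $[\bm a,\bm b]$.
Second, as one walks from the true solution toward $\bm a$, one never gets closer to $\bm b$.
Dropping one perpendicular finishes the argument, as \figurename~\ref{fig:chord} illustrates.
The proof takes no derivative or limit, and it quotes no theorem of convex analysis.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.05]
\draw (0,0) circle (2);
\draw[dashed] (-2,0) -- (2,0);
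\draw (-2,0) -- (1.2,1.6) -- (2,0);
\draw[line width=1.8pt] (-2,0) -- (0.08,1.04);
\draw (1.003,1.502) -- (1.102,1.305) -- (1.298,1.403);
\fill (-2,0) circle (1.6pt) node[left] {$\bm a$};
\fill (2,0) circle (1.6pt) node[right] {$\bm b$};
\fill (0,0) circle (1.6pt) node[below] {$\bm m$};
\fill (1.2,1.6) circle (1.6pt) node[above right] {$\bm f$};
\fill (0.08,1.04) circle (2pt) node[above left] {$\ws$};
\end{tikzpicture}
\caption{The true solution $\ws$ is the point of the bold segment nearest to $\bm b$.
It therefore cannot lie beyond the foot $\bm f$ of the perpendicular, which is where the line leaves the ball.}
\label{fig:chord}
\end{figure}

\paragraph{Notations}
We write $[n]$ for $\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm,
and $[\bm p,\bm q]$ for the closed segment joining two points.
Segments, chords and balls may degenerate to a single point.

\section{Preliminaries} \label{sec:preliminaries}

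\subsection{Problem statement}

\paragraph{Empirical risk minimization (ERM)}
Fix $\lambda>0$ and training instances $(\bm x_i,y_i)\in\mathcal X\times\mathcal Y$, $i\in[n]$,
with $\mathcal X\subset\RR^d$.
The \emph{true solution} $\ws$ is the minimizer over $\RR^d$ of
\begin{align} \label{eq:erm}
P(\bm w):=\frac{\lambda}{2}\|\bm w\|^2+L(\bm w),
\qquad
L(\bm w):=\frac1n\sum_{i\in[n]}\ell(y_i,\bm x_i^\top\bm w).
\end{align}
The loss $\ell$ is convex in $\bm w$ and need not be differentiable.

\paragraph{Surrogate losses}
Let $\mathcal W\subset\RR^d$ be any set containing $\ws$.
We call $\phi$ and $\psi$ \emph{surrogate losses} if they are convex and subdifferentiable in $\bm w$
and\footnote{The arXiv statement in \cite{takada} prints $\phi$ on both sides of \eqref{eq:sandwich}.
Its proof shows that $\psi$ is meant on the right.}
\begin{align} \label{eq:sandwich}
\phi(y,\bm x^\top\bm w)\le\ell(y,\bm x^\top\bm w)\le\psi(y,\bm x^\top\bm w)
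\qquad\text{for all } y\in\mathcal Y,\ \bm x\in\mathcal X,\ \bm w\in\mathcal W.
\end{align}
We define $\Phi$ and $\Psi$ as we defined $L$, with $\phi$ and $\psi$ in place of $\ell$.
Thus $\Phi\le L\le\Psi$ on $\mathcal W$.
A \emph{subgradient} of $\Phi$ at $\wh$ is a vector $\bm g$ such that
$\Phi(\bm w)\ge\Phi(\wh)+\bm g^\top(\bm w-\wh)$ for all $\bm w$.

\subsection{Related works} \label{sec:related}

For $\phi=\ell=\psi$, the ball appears in Suzuki {\it et al.}~\cite[Theorem~1]{suzuki};
see also \cite{okumura}.
Takada {\it et al.}~\cite{takada} prove the general case by passing to a constrained problem with a slack variable
and quoting the variational inequality for its minimizer.
They then insert the surrogates and complete a square.
When \eqref{eq:sandwich} holds on all of $\RR^d$, the theorem can also be deduced from the later
RYU ball of Tran {\it et al.}~\cite[Theorem~4.1]{tran},
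which uses Fenchel duality and a refined Fenchel--Young inequality.
Yamada and Yamada~\cite{yamada} obtain related balls from quadratic growth at the optimum,
which they derive from primal--dual optimality conditions.

The shortest earlier route that we know is the standard argument for inexact proximal points
(cf.~\cite{solodov}). It has three steps: (i) establish the optimality condition
\begin{align} \label{eq:optimality}
L(\wh)\ge L(\ws)-\lambda(\wh-\ws)^\top\ws,
\end{align}
(ii) replace $L$ by its surrogates, and (iii) rearrange the resulting quadratic inequality into a ball.
This takes only a few lines if \eqref{eq:optimality} is quoted.
However, \eqref{eq:optimality} contains all that is used about the optimality of $\ws$ and the convexity of $L$.
Its usual proofs need the subdifferential sum rule or a limit of difference quotients.
Our simplification is to remove this analytic step.
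We keep (ii), and the right triangle in \figurename~\ref{fig:chord} does the work of both (i) and (iii).

The geometry that we use is familiar in safe screening for the Lasso,
whose dual solution is a Euclidean projection onto a convex set.
There, Liu {\it et al.}~\cite{liu} and Fercoq {\it et al.}~\cite{fercoq} use a ball with a known diameter,
and the proof of \cite[Theorem~2]{fercoq} argues with the nearest point of a segment.
Ryu {\it et al.}~\cite{ryu} apply plane geometry systematically to monotone and nonexpansive operators.
Absorbing a constant into an extra coordinate is also a common device.
What we add is the reduction of \eqref{eq:erm}, with an arbitrary convex loss and inexact surrogates,
to this picture. We have not found this reduction in earlier work.

\section{Secure Approximation Guarantee by plane geometry} \label{sec:sag}

The idea is to split the objective into a squared distance and a convex remainder.
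For any point $\bm b$,
\[
P(\bm w)=\frac\lambda2\|\bm w-\bm b\|^2+\bigl(L(\bm w)+\lambda\bm b^\top\bm w\bigr)+\text{constant}.
\]
The surrogates supply points $\bm a$ and $\bm b$ for which the remainder is no larger at $\bm a$ than at $\ws$.
A point of $[\bm a,\ws]$ closer to $\bm b$ than $\ws$ would then have a smaller objective value, which is impossible.
This leads to the main theorem of \cite{takada}.

\begin{theo}[Takada {\it et al.}~\cite{takada}] \label{th:ball}
Let $\phi,\psi$ be surrogate losses, let $\wh\in\mathcal W$, and let $\bm g$ be any subgradient of $\Phi$ at $\wh$.
Then $\|\ws-\bm m\|\le r$, where
\[
\bm m:=\frac12\Bigl(\wh-\frac{\bm g}{\lambda}\Bigr),
\qquad
r:=\sqrt{\Bigl\|\frac12\Bigl(\wh+\frac{\bm g}{\lambda}\Bigr)\Bigr\|^2+\frac{\Psi(\wh)-\Phi(\wh)}{\lambda}}.
\]
\end{theo}

Predictions and individual coefficients are linear scores of $\ws$, and the ball bounds all of them.

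\begin{coro}[Takada {\it et al.}~\cite{takada}] \label{coro:score}
For every $\bm\eta\in\RR^d$,
\[
\bm\eta^\top\bm m-\|\bm\eta\|\,r\;\le\;\bm\eta^\top\ws\;\le\;\bm\eta^\top\bm m+\|\bm\eta\|\,r.
\]
\end{coro}

\noindent
The Appendix contains both proofs in full.

The proof uses \eqref{eq:sandwich} only at $\wh$ and $\ws$, so $\mathcal W$ need not be convex or compact.
It uses neither the convexity of $\psi$ nor any subgradient of $\ell$ or $\psi$.

\section{Conclusions}

We reproved the main theorem behind the SAG method, with its original center and radius,
from the definitions of convexity and subgradient and the theorems of Pythagoras and Thales.
The proof also explains the two formulas.
The center is the midpoint of a diameter.
The radius is a hypotenuse, with one leg due to the residual $\wh+\bm g/\lambda$
and the other due to the gap between the surrogates.

\section*{Appendix}
\subsection*{Proofs of Theorem~\ref{th:ball} and Corollary~\ref{coro:score}}

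\begin{proof}[Proof of Theorem~\ref{th:ball}]
Append a zero coordinate to every vector, including each $\bm x_i$, and let $\bm e$ be the new unit vector.
Since $L$ ignores the new coordinate, $\ws$ minimizes $P$ on $\RR^{d+1}$ as well. Put
\[
\delta:=\sqrt{(\Psi(\wh)-\Phi(\wh))/\lambda},
\qquad
\bm a:=\wh+\delta\bm e,
\qquad
\bm b:=-\bm g/\lambda-\delta\bm e.
\]
The ball with diameter $[\bm a,\bm b]$ has center $\bm m$ and radius $r$.

The function $H(\bm w):=L(\bm w)+\lambda\bm b^\top\bm w$ is convex.
Since $L(\ws)\ge\Phi(\ws)$, $L(\wh)\le\Psi(\wh)$, and $\bm g$ is a subgradient,
\begin{align*}
H(\ws)-H(\bm a)
&=L(\ws)-L(\wh)-\bm g^\top(\ws-\wh)+\lambda\delta^2\\
&\ge\Phi(\ws)-\Phi(\wh)-\bm g^\top(\ws-\wh)\;\ge\;0.
\end{align*}
So, on the segment $[\bm a,\ws]$, the point $\ws$ maximizes $H$ and minimizes $P$.
As $P(\bm w)-H(\bm w)=\frac\lambda2(\|\bm w-\bm b\|^2-\|\bm b\|^2)$,
it is the point of this segment nearest to $\bm b$.

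Let $\bm f$ be the foot of the perpendicular from $\bm b$ to a line containing $[\bm a,\ws]$.
By Pythagoras, $\ws$ is also the point of $[\bm a,\ws]$ nearest to $\bm f$.
Since the three points are collinear, this means that $\ws\in[\bm a,\bm f]$.
By Thales,\footnote{The vectors $\bm f-\bm a$ and $\bm f-\bm b$ are orthogonal,
so their sum and their difference have the same length.
That is, $2\|\bm f-\bm m\|=\|\bm a-\bm b\|=2r$. This includes the cases in which points coincide.}
$[\bm a,\bm f]$ is a chord of the ball with diameter $[\bm a,\bm b]$.
Hence $\|\ws-\bm m\|\le r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:score}]
By the Cauchy--Schwarz inequality and Theorem~\ref{th:ball},
$|\bm\eta^\top(\ws-\bm m)|\le\|\bm\eta\|\,r$.
\end{proof}

\end{document}
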